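\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\init}{\mathrm{init}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Robust Sparse Expectation Maximization at the Low-Degree Threshold via Information Matrix Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating an $s^*$-sparse parameter of a $d$-dimensional latent variable model from $n$ samples, an $\epsilon$ fraction of which have been replaced by an adversary. The error bound for the trimmed gradient EM algorithm of Wang, Guo, Li and Xu is of order $\sqrt{s^*\log d/n}+\sqrt{s^*}\,\epsilon\log(nd)$. We replace trimming by a convex reweighting step, which compares the second moment of the gradients with the Fisher information at the current iterate. If the gradients are sub-exponential in every direction, the resulting polynomial time algorithm converges geometrically, without sample splitting, to an error of order
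\[
\sqrt{s^*\log d/n}+\sqrt{\epsilon s^*}\,(\log d/n)^{1/4}+\epsilon\log(1/\epsilon).
\]
Thus a constant fraction of corruptions is tolerated, and the error that persists as $n$ grows does not depend on the sparsity. With time $d^{O(\ell)}$ the middle term is divided by $\ell^{1/4}$. We verify the hypotheses for Gaussian mixtures, mixtures of regressions and regression with missing covariates, and give a robust initialization for each. A low-degree lower bound matches the middle term up to a constant factor in all three models.
\end{abstract}

\section{Introduction}

Expectation Maximization (EM) is the standard way to fit a model with latent variables. Its finite sample theory begins with \cite{BWY}, which shows that EM and gradient EM contract towards the true parameter $\beta^*$ from a nearby starting point. The theory was carried over to $s^*$-sparse parameters in high dimension by truncation \cite{WGNL} and by regularization \cite{YC}. Wang, Guo, Li and Xu \cite{WGLX} then allowed an adversary to replace an $\epsilon$ fraction of the samples. They trim each coordinate of the gradients separately. If these coordinates are $\xi$-sub-exponential, their main theorem gives geometric convergence to an error of order
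\begin{equation}\label{eq:old}
\xi\Big(\sqrt{\frac{s^*\log d}{n}}+\sqrt{s^*}\,\epsilon\log(nd)\Big).
\end{equation}

In (\ref{eq:old}) the adversary gains a factor $\sqrt{s^*}$ however many samples are available. Moreover, in the two regression models of \cite{WGLX}, $\xi$ is itself at least of order $\sqrt{s^*}\|\beta^*\|_2$, so the guarantee needs $n\gtrsim s^{*2}\log d$ and $\epsilon\lesssim1/(s^*\log(nd))$. For models without latent variables, semidefinite methods \cite{BDLS,LSLC} avoid the factor $\sqrt{s^*}$ in the corruption term, but their bounds have it in the statistical term. At noise level $\sigma$ they give
\begin{equation}\label{eq:sdp}
\tilde O\Big(\sigma\Big(s^*\sqrt{\frac{\log d}{n}}+\epsilon\Big)\Big).
\end{equation}
This raises the question of \textbf{how accurate an efficient robust EM algorithm can be, as a joint function of the sample size, the sparsity and the corruption level}.

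We answer it with an algorithm called Reweighted Gradient EM. Our contributions are as follows. In this summary, $n$ and the signal-to-noise ratio (SNR) are at most polynomial in $d$, and $n\gtrsim\log^3d$.
\begin{enumerate}
\item Suppose that the population update is contractive and that the gradients are sub-exponential in every direction, with second moments close to those predicted by the model. We show that the iterates converge geometrically to an error of order
\begin{equation}\label{eq:new}
\sigma\Big(\sqrt{\frac{s^*\log d}{n}}+\sqrt{\epsilon s^*}\Big(\frac{\log d}{n}\Big)^{1/4}+\epsilon\log\frac1\epsilon\Big)
\end{equation}
once $\epsilon$ is below a constant and $n\gtrsim(s^*+\epsilon^2s^{*2})\log d$ (Theorem~\ref{thm:main}). The middle term is the geometric mean of $\sqrt{s^*\log d/n}$ and $\sqrt{s^*}\epsilon$, and also of $s^*\sqrt{\log d/n}$ and $\epsilon$. So (\ref{eq:new}) improves on both earlier rates. For instance, if $n=s^{*3/2}\log d$ and $\epsilon=(s^*)^{-1/3}$, then (\ref{eq:old}) and (\ref{eq:sdp}) diverge as $s^*$ grows, while (\ref{eq:new}) tends to zero. The theorem also shows how the rate improves with more running time.

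\item We obtain (\ref{eq:new}) for the three models of \cite{WGLX} (Theorems~\ref{thm:gmm}--\ref{thm:rmc}). No initial point is needed for missing covariates, and none is needed for the two mixtures once $n\gtrsim s^{*2}\log d$. Removing the extra $\sqrt{s^*}$ for mixtures of regressions and relaxing the initialization were both posed as open problems in \cite{WGLX}.

\item We prove a low-degree lower bound that matches the middle term, including its logarithm and its dependence on the running time (Theorem~\ref{thm:lower}).
\end{enumerate}
The appendices contain the auxiliary lemmas and the proofs.

\section{Related Work}

The closest work is \cite{WGLX}, and we know of no later improvement of its guarantee. We keep its outer loop of gradient steps and hard thresholding, which comes from \cite{WGNL}. Coordinatewise robust gradients are also used for sparse M-estimation in \cite{LLC,MG}, where the corruption term again grows with $s^*$.

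Reweighting by means of the sparse PCA relaxation of \cite{AEJL} is due to \cite{BDLS}, as is the idea of comparing the empirical covariance with one predicted by the model. It was combined with hard thresholding in \cite{LSLC}, which proves (\ref{eq:sdp}) for linear regression using a fresh batch in each iteration. Later results give error $O(\epsilon)$ under the weaker Huber contamination \cite{DKKPP}, allow non-isotropic designs \cite{LN}, and treat general sub-Gaussian data with faster algorithms \cite{IP}. These guarantees are stated for $n\gtrsim s^{*2}$ and do not concern EM.

We use several ideas from this literature. Bounding the effect of outliers by $\sqrt\epsilon$ times the square root of a certified excess variance is standard. The construction of good weights by minimax duality, truncation and Talagrand's inequality follows \cite{DKP,DKLP}. Trading time for accuracy by enumerating small supports appears in \cite{KZ,DKWB,OKNS}. What we add is an analysis in which the fraction of discarded samples is separated from $\epsilon$, and only $\epsilon$ multiplies the certificate. The resulting bound holds at all possible EM iterates at once, and remains useful when $n\ll s^{*2}$.

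For lower bounds, outliers that cancel the first moment were used in the statistical query model by \cite{DKS17,DKS19}. Brennan and Bresler \cite{BB} derive from variants of the planted clique conjecture that error $\tau$ in robust sparse mean estimation and regression needs about $s^{*2}\epsilon^2/\tau^4$ samples, up to logarithmic factors. The polynomial order of our middle term is therefore the one they predicted. Theorem~\ref{thm:lower} is a low-degree counterpart that also identifies the logarithm and the dependence on the degree.

\section{Preliminaries}\label{sec:prelim}

Let $(Y,Z)$ have density $f_{\beta^*}$, where $\beta^*\in\mathbb R^d$, $\|\beta^*\|_0\le s^*$, and only $Y$ is observed. Write $h_\beta$ for the density of $Y$ and $k_\beta(z|y)$ for the conditional density of $Z$. The E-step forms $q(\beta;\beta',y)=\int k_{\beta'}(z|y)\log f_\beta(y,z)\,dz$. Gradient EM with step size $\eta$ adds to $\beta$ the sample average of
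\[
g(\beta;y)=\eta\nabla q(\beta;\beta,y)=\eta\nabla_\beta\log h_\beta(y),
\]
where $q$ is differentiated in its first argument. For $Y\sim h_{\beta^*}$, put
\[
G(\beta)=\E\,g(\beta;Y),\qquad \Sigma(\beta)=\E\,g(\beta;Y)g(\beta;Y)^\top.
\]
In the examples below, $\sigma>0$ is known, $\eta=\sigma^2$, and all the underlying random variables are independent.\footnote{We use the exact conditional moments, so our formulas differ slightly from those printed in \cite{WGLX}.}

\medskip\noindent\textbf{Gaussian Mixture Model.} Here $Y=Z\beta^*+V$, with $Z$ a uniform sign and $V\sim\mathcal N(0,\sigma^2I_d)$. We have
\[
g(\beta;y)=\tanh(\ip{\beta}{y}/\sigma^2)\,y-\beta.
\]

\noindent\textbf{Mixture of Regressions.} We observe $X\sim\mathcal N(0,I_d)$ and $Y=Z\ip{\beta^*}{X}+V$, with $Z$ a uniform sign and $V\sim\mathcal N(0,\sigma^2)$. We have
\[
g(\beta;x,y)=\big(y\tanh(y\ip{\beta}{x}/\sigma^2)-\ip{\beta}{x}\big)x.
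\]

\noindent\textbf{Linear Regression with Missing Covariates.} Here $Y=\ip{\beta^*}{X}+V$, with $X$ and $V$ as in the previous model, and each coordinate of $X$ is hidden independently with probability $p_m<1$. Let $z\in\{0,1\}^d$ mark the observed coordinates, and set
\[
x_o=z\odot x,\quad \beta_m=(1-z)\odot\beta,\quad \nu^2=\sigma^2+\|\beta_m\|_2^2,\quad \zeta=(y-\ip{\beta}{x_o})/\nu.
\]
Then
\[
g(\beta;z,x_o,y)=\frac{\sigma^2}{\nu}\zeta x_o+\frac{\sigma^2}{\nu^2}(\zeta^2-1)\beta_m.
\]

We write $\|X\|_{L_p}=(\E|X|^p)^{1/p}$, and $\|x\|_{2,k}$ for the maximum of $\ip vx$ over $k$-sparse unit vectors $v$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The algorithm uses a sparsity level $s$, and we assume $d\ge\max\{2s,8\}$.

\begin{assumption}\label{ass}
There are $R,\sigma>0$, $\rho\in[0,1)$, $K\ge1$, $a\in[\frac12,1]$, $\omega\in[0,1]$ and known symmetric matrices $\Gamma(\beta)$ such that the following hold whenever $\|\beta\|_0\le s$ and $\Delta=\beta-\beta^*$ satisfies $\|\Delta\|_2\le R$.
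\begin{itemize}
\item[(A1)] $\|\beta+G(\beta)-\beta^*\|_2\le\rho\|\Delta\|_2$.
\item[(A2)] $\|\ip{v}{g(\beta;Y)}\|_{L_p}\le K(\sigma+\|\Delta\|_2)p^a$ for all unit vectors $v$ and all $p\ge1$.
\item[(A3)] $\|\Gamma(\beta)-\Sigma(\beta)\|_\op\le5K^2(\sigma+\|\Delta\|_2)(\omega\sigma+\|\Delta\|_2)$.
\end{itemize}
\end{assumption}

Our general results use nothing else about $g$. Condition (A1) follows from the population assumptions of \cite{WGLX}, with $\rho=1-2\frac{\upsilon-\gamma}{\upsilon+\mu}$ in their notation. Condition (A3) is not a restriction, since (A2) implies it with $\Gamma=0$ and $\omega=1$. A better choice is the scaled Fisher information
\begin{equation}\label{eq:fisher}
\Gamma(\beta)=\E_{Y'\sim h_\beta}\,g(\beta;Y')g(\beta;Y')^\top,
\end{equation}
which gives $\omega=0$ in all three examples.

Condition (A2) asks for sub-Gaussian tails if $a=\frac12$ and sub-exponential tails if $a=1$. It concerns every direction, whereas \cite{WGLX} constrain only the coordinates. Some such strengthening is necessary at this level of generality. Take $g(\beta;y)=y-\beta$ and $Y=\beta^*+\xi N\mathbf 1_S$, where $N\sim\mathcal N(0,1)$ and $S$ is the support of $\beta^*$, of size $s^*$. Then (A1) holds and each coordinate is $\xi$-sub-exponential. Adding $\epsilon\xi\mathbf 1_S$ to $\beta^*$ changes the law of $Y$ by less than $\epsilon/2$ in total variation, so an error of order $\xi\sqrt{s^*}\epsilon$ is unavoidable. In the three models above, (A2) holds with an absolute constant $K$.

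\begin{definition}[$\epsilon$-corruption]
A sequence $\tilde y_1,\dots,\tilde y_n$ is an $\epsilon$-corruption of $y_1,\dots,y_n$ if $\tilde y_i=y_i$ outside a set $O$ of at most $\epsilon n$ indices. The set $O$ and the new values may depend on the whole sample.
\end{definition}

\section{Reweighted Expectation Maximization Algorithm}\label{sec:alg}

Outliers can move the average gradient in a sparse direction only by raising the second moment in that direction. We therefore look for weights under which no sparse direction has a second moment much above the prediction $\Gamma(\beta)$. An integer $\ell\in[1,s]$ controls how tightly the set of sparse directions is relaxed.

\begin{definition}[Reweighting objective]
Let $\mathcal C_\ell$ be the convex hull of the matrices $uv^\top$, where $u$ and $v$ are $\ell$-sparse unit vectors. Set
\[
\mathcal X=\big\{M\succeq0:\ \tr M\le1,\ M\in\lceil2s/\ell\rceil\,\mathcal C_\ell\big\},\qquad
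\mathcal W_\alpha=\Big\{w\in[0,1]^n:\ \sum_i(1-w_i)\le\alpha n\Big\}.
\]
For vectors $\tilde g_1,\dots,\tilde g_n$ and a symmetric matrix $\Gamma$, define
\[
\Phi(w;\Gamma)=\max_{M\in\mathcal X}\Big\langle M,\ \frac1n\sum_{i=1}^nw_i\tilde g_i\tilde g_i^\top-\Gamma\Big\rangle.
\]
\end{definition}

The set $\mathcal X$ contains $vv^\top$ for every $2s$-sparse unit vector $v$. To see this, split $v$ into $\lceil2s/\ell\rceil$ pieces $v_j$ that are $\ell$-sparse with disjoint supports, and note that $(\sum_j\|v_j\|_2)^2\le\lceil2s/\ell\rceil$. For $\ell=1$ we recover the relaxation of \cite{AEJL}.

A matrix lies in $\mathcal C_\ell$ exactly when it is a sum of matrices supported on $\ell\times\ell$ submatrices whose nuclear norms add up to at most $1$. So the value and a subgradient of the convex function $\Phi(\cdot;\Gamma)$ are given by a semidefinite program of size $d^{O(\ell)}$. The ellipsoid method minimizes $\Phi$ in time polynomial in $n$, $d^\ell$ and the bit lengths of the input and the accuracy.

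Let $H_s(x)$ keep $s$ entries of $x$ of largest magnitude and set the others to zero. Let $\operatorname{round}(x)$ move each entry to a nearest multiple of $\sigma/\sqrt n$.

\begin{algorithm}[ht]
\caption{Reweighted Gradient EM}\label{alg}
\textbf{Input:} corrupted samples $\tilde y_1,\dots,\tilde y_n$, initial point $\beta^\init$, parameters $s,\ell,\alpha,\sigma,T$, and $\Gamma(\cdot)$.
\begin{algorithmic}[1]
\State $\beta^0=\operatorname{round}(H_s(\beta^\init))$.
\For{$t=0,\dots,T-1$}
\State \textbf{E-step:} $\tilde g_i=g(\beta^t;\tilde y_i)$ for $i=1,\dots,n$.
\State \textbf{Reweighting step:} find $w\in\mathcal W_\alpha$ minimizing $\Phi(w;\Gamma(\beta^t))$ to within $\sigma^2/\sqrt n$.
\State \textbf{M-step:} $\beta^{t+0.5}=\beta^t+\frac1n\sum_iw_i\tilde g_i$.
\State \textbf{Thresholding step:} $\beta^{t+1}=\operatorname{round}(H_s(\beta^{t+0.5}))$.
\EndFor
\State Return $\beta^T$.
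\end{algorithmic}
\end{algorithm}

The iterates depend on the sample and can be steered by the adversary, so a concentration bound for a fixed $\beta$ does not apply to them directly. The proof in \cite{WGLX} does not address this dependence. Rounding confines our iterates to a finite set, on which we prove a uniform bound.

Fix a number $L\ge\log(nd+R/\sigma)$. One can take $L\asymp\log d$ when $n$ and $R/\sigma$ are at most polynomial in $d$. Define
\begin{equation}\label{eq:rate}
\mathcal E(s)=\sqrt{\frac{sL}{n}}+\sqrt{\epsilon s}\Big(\frac{L}{\ell n}\Big)^{1/4}+\epsilon\log^a\frac1\epsilon.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C_*$ with the following property. Let Assumption~\ref{ass} hold with $s\ge16s^*/(1-\rho)^2$, and let $1\le\ell\le s$. Put $\bar K=K/(1-\rho)$ and $\bar{\mathcal E}=\mathcal E(s)+\sqrt{\omega\epsilon}+\bar K\epsilon$. Suppose that
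\begin{equation}\label{eq:cond}
n\ge(\ell L)^{4a-1}\qquad\text{and}\qquad C_*\bar K\bar{\mathcal E}\le\min\{1,R/\sigma\}.
\end{equation}
Run Algorithm~\ref{alg} with $\alpha=\epsilon+C_0sL/n$. With probability at least $1-d^{-3s}$ over the $n$ clean i.i.d.\ samples,
\begin{equation}\label{eq:main}
\|\beta^t-\beta^*\|_2\le\Big(\frac{1+\rho}{2}\Big)^tR+C_*\bar K\sigma\bar{\mathcal E}
\end{equation}
holds simultaneously for all $t\ge0$, all $\epsilon$-corruptions, and all $\beta^\init$ with $\|\beta^\init-\beta^*\|_2\le R/2$.
\end{theorem}

Suppose that $K$ and $\rho$ are constants, $\omega=0$ and $s\asymp s^*$. The limiting error is then $O(\sigma\mathcal E(s^*))$, which has three parts. The first is the usual statistical error of sparse estimation. The second reflects the running time, and it vanishes as $n$ grows with $\epsilon$ fixed. The third is the lasting effect of the corruption, and it replaces $\sqrt{s^*}\epsilon\log(nd)$ in (\ref{eq:old}). Taking $\ell=1$ gives (\ref{eq:new}). If no prediction of the second moment is available, the choice $\Gamma=0$ adds $\sigma\sqrt\epsilon$, which is still free of $s^*$ and $d$.

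\section{Implications for Some Specific Models}\label{sec:models}

Throughout this section, $1\le\ell\le s^*$, $L\ge\log(nd+\|\beta^*\|_2/\sigma)$, $s=\lceil16s^*/(1-\rho)^2\rceil$, and $\alpha$ is as in Theorem~\ref{thm:main}. We assume
\begin{equation}\label{eq:size}
\epsilon\le c,\qquad n\ge C\Big(s^*+\frac{\epsilon^2s^{*2}}{\ell}\Big)L,\qquad n\ge(\ell L)^{4a-1},
\end{equation}
where $a=\frac12$ for the Gaussian mixture and $a=1$ for the regression models.

We take $\Gamma$ from (\ref{eq:fisher}). An approximation within $\sigma^2/\sqrt n$ in operator norm is enough, since it gives $\omega=n^{-1/2}$ and hence $\sqrt{\omega\epsilon}\le\mathcal E(s)$. By Chebyshev's inequality, polynomially many simulated draws from $h_\beta$ provide one with high probability.

The two mixture models share an initialization, obtained by lifting $\beta$ to a matrix as in \cite{CYC}. For the Gaussian mixture, form $\Phi$ from the vectors $\tilde y_i$ and let $\mathcal A(H)=\sigma^2I+H$. For the mixture of regressions, form it from the vectors $\tilde y_i\tilde x_i$ and let $\mathcal A(H)=(\sigma^2+\tr H)I+2H$. With $s=64s^*$ and $\delta_0=10^{-6}$, consider the convex program
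\begin{equation}\label{eq:init}
\min\big\{\tr H:\ H\succeq0,\ w\in\mathcal W_\alpha,\ \Phi(w;\mathcal A(H))\le\delta_0\tr H\big\}.
\end{equation}

\begin{lemma}\label{lem:init}
In either mixture model, assume (\ref{eq:size}), $\|\beta^*\|_2\ge\sigma$ and $n\ge Cs^{*2}L/\ell$. With probability at least $1-d^{-7}$, the program (\ref{eq:init}) is feasible and the following holds. If $\hat H$ is feasible and optimal within a factor $1+\delta_0$, and $\hat\beta\hat\beta^\top$ is a best rank-one approximation of $\hat H$, then $\min_\pm\|\hat\beta\pm\beta^*\|_2\le\|\beta^*\|_2/64$.
\end{lemma}

\subsection{Corrupted Gaussian Mixture Model}

Let $r_0\ge32$ be a sufficiently large absolute constant. The population contraction is known.

\begin{lemma}[\cite{BWY}; see also Lemma 1 of \cite{WGLX}]\label{lem:gmm1}
If $\|\beta^*\|_2\ge r_0\sigma$, then (A1) holds with $\rho=\frac12$ and $R=\|\beta^*\|_2/4$.
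\end{lemma}

\begin{lemma}\label{lem:gmm2}
For this $R$, (A2) and (A3) hold with $a=\frac12$, $\omega=0$ and an absolute constant $K$.
\end{lemma}

\begin{theorem}\label{thm:gmm}
Assume (\ref{eq:size}), $\|\beta^*\|_2\ge r_0\sigma$ and $\|\beta^\init-\beta^*\|_2\le\|\beta^*\|_2/8$. With probability at least $1-d^{-3}$, for all $t$,
\[
\|\beta^t-\beta^*\|_2\le\Big(\frac34\Big)^t\|\beta^*\|_2+C\sigma\Big(\sqrt{\frac{s^*L}{n}}+\sqrt{\epsilon s^*}\Big(\frac{L}{\ell n}\Big)^{1/4}+\epsilon\sqrt{\log\frac1\epsilon}\Big).
\]
If $n\ge Cs^{*2}L/\ell$, the same holds up to the sign of $\beta^*$ with $\beta^\init=\hat\beta$ from Lemma~\ref{lem:init}.
\end{theorem}

The prefactor $\sigma$ replaces $(\|\beta^*\|_\infty^2+\sigma^2)^{1/2}$ in \cite{WGLX}. At the extreme $\ell=s^*$, the error becomes $O(\sigma\sqrt{s^*L/n}+\sigma\epsilon\sqrt{\log(1/\epsilon)})$.

\subsection{Corrupted Mixture of Regressions Model}

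\begin{lemma}[\cite{BWY}; see also Lemma 3 of \cite{WGLX}]\label{lem:mrm1}
If $\|\beta^*\|_2\ge r_0\sigma$, then (A1) holds with $\rho=\frac12$ and $R=\|\beta^*\|_2/32$.
\end{lemma}

\begin{lemma}\label{lem:mrm2}
For every $R$, (A2) and (A3) hold with $a=1$, $\omega=0$ and an absolute constant $K$.
\end{lemma}

\begin{theorem}\label{thm:mrm}
Assume (\ref{eq:size}), $\|\beta^*\|_2\ge r_0\sigma$ and $\|\beta^\init-\beta^*\|_2\le\|\beta^*\|_2/64$. With probability at least $1-d^{-3}$, for all $t$,
\[
\|\beta^t-\beta^*\|_2\le\Big(\frac34\Big)^t\|\beta^*\|_2+C\sigma\Big(\sqrt{\frac{s^*L}{n}}+\sqrt{\epsilon s^*}\Big(\frac{L}{\ell n}\Big)^{1/4}+\epsilon\log\frac1\epsilon\Big).
\]
If $n\ge Cs^{*2}L/\ell$, the same holds up to the sign of $\beta^*$ with $\beta^\init=\hat\beta$ from Lemma~\ref{lem:init}.
\end{theorem}

The corresponding bound in \cite{WGLX} is at least of order $\|\beta^*\|_2\,s^*(\epsilon\log(nd)+\sqrt{\log d/n})$. At the quadratic sample size which that result needs, Theorem~\ref{thm:mrm} allows constant $\epsilon$ and requires no initial point.

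\subsection{Corrupted Linear Regression with Missing Covariates}

As in \cite{WGLX}, the SNR is bounded above: $\|\beta^*\|_2\le r\sigma$ for some $r\ge1$. We allow every $p_m<1$. Put $\kappa=(1-p_m)/(10r^2)$.

\begin{lemma}\label{lem:rmc1}
Assumption~\ref{ass} holds with $R=\kappa\sigma$, $\rho=1-\kappa$, $a=1$, $\omega=0$ and an absolute constant $K$.
\end{lemma}

\begin{lemma}\label{lem:rmc2}
The map $g_0(\beta;z,x_o,y)=(y-\ip{\beta}{x_o})x_o/(1-p_m)$ satisfies Assumption~\ref{ass} with $R=2r\sigma$, $\rho=0$, $a=1$, $\Gamma=0$, $\omega=1$ and $K=Cr/(1-p_m)$.
\end{lemma}

\begin{theorem}\label{thm:rmc}
Let $c$ and $C$ depend only on $r$ and $p_m$. Assume (\ref{eq:size}) and $L\ge\log(nd+2r)$, and let $s=\lceil16s^*/\kappa^2\rceil$. Run Algorithm~\ref{alg} with $g_0$ and $\Gamma=0$ from the origin for $\lceil\log_2(8r/\kappa)\rceil$ iterations. Then run it with $g$ and (\ref{eq:fisher}) from the resulting point. With probability at least $1-d^{-3}$, all iterates of the second run satisfy
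\[
\|\beta^t-\beta^*\|_2\le\Big(1-\frac\kappa2\Big)^t\sigma+C\sigma\Big(\sqrt{\frac{s^*L}{n}}+\sqrt{\epsilon s^*}\Big(\frac{L}{\ell n}\Big)^{1/4}+\epsilon\log\frac1\epsilon\Big).
\]
\end{theorem}

\section{A Low-Degree Lower Bound}\label{sec:lower}

Up to logarithms, the first and last terms of (\ref{eq:rate}) are the familiar minimax rates of sparse estimation under contamination; see \cite{CGR}. The middle term exceeds the first exactly when $\epsilon>\sqrt{\ell L/n}$. We examine this range by the low-degree method \cite{KWB}, in which polynomials of degree about $\ell\log d$ stand in for algorithms with running time $d^{O(\ell)}$. Such a bound is evidence of hardness and not a proof against all algorithms; see \cite{JV} for a problem where the prediction fails.

Let $\sigma=1$ and $\tau>0$. Draw $v\in\mathbb R^d$ uniformly among the vectors with $k$ entries equal to $k^{-1/2}$ and the rest zero. We observe $2n$ pairs $(u_i,x_i)$, which are i.i.d.\ given $v$, in one of two problems.
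\begin{itemize}
\item \emph{Location:} $u=1$, $\theta=\tau$ and $S_v=I$.
\item \emph{Regression:} $u\sim\mathcal N(0,1)$, $\theta=\tau/\sqrt{1+\tau^2}$ and $S_v=I-\theta^2vv^\top$.
\end{itemize}
Under the null law $\mathbb Q$, $x\sim\mathcal N(0,I)$ is independent of $u$. Under the planted law $\mathbb P$,
\begin{equation}\label{eq:planted}
x\mid u,v\ \sim\ \Big(1-\frac\epsilon2\Big)\mathcal N(\theta uv,S_v)+\frac\epsilon2\,\mathcal N\Big(-\frac{2-\epsilon}{\epsilon}\theta uv,I\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that $d\ge k^3$, $1\le\ell\le k$, $\sqrt{\ell\log d/n}\le\epsilon\le\frac1{25}$, and
\[
\theta\le\frac18\sqrt{\epsilon k}\Big(\frac{\log d}{\ell n}\Big)^{1/4}.
\]
\begin{itemize}
\item[(a)] Let $f$ be a polynomial of degree at most $\frac1{16}\ell\log d$ in the $x_i$, whose coefficients are square-integrable functions of the $u_i$. In both problems,
\[
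|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le Cd^{-1/10}\sqrt{\operatorname{Var}_{\mathbb Q}f}.
\]
\item[(b)] Take a model of Section~\ref{sec:models} in dimension $d+1$, with $s^*=k+1$ and the SNR condition stated there. For missing covariates assume $\tau\le r$. Suppose that an estimator, given $n$ $\epsilon$-corrupted samples, has error below $\tau/2$ with probability $1-o(1)$ as $d\to\infty$, uniformly in $\beta^*$ and the adversary. For the mixtures it may also be given a point within $R/2$ of $\beta^*$. Then one call to the estimator and $O(nd)$ further operations distinguish $\mathbb P$ from $\mathbb Q$ with probability $1-o(1)$. This holds in the location problem for the Gaussian mixture, and in the regression problem for the other two models.
\end{itemize}
\end{theorem}

Since $\theta\le\tau$, this matches the middle term of (\ref{eq:rate}) up to a constant when $L\asymp\log d$. In the regression problem $\theta<1$, so the condition on $\theta$ holds for every $\tau$ once $n\le c\epsilon^2k^2\log d/\ell$. For mixtures of regressions, the term $\epsilon^2s^{*2}L/\ell$ in (\ref{eq:size}) is thus necessary in the same sense.

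\section{Conclusion}

Reweighting the gradients against the Fisher information lets sparse EM tolerate a constant fraction of corruptions. In three standard models, the computational term in its error matches a low-degree lower bound.

Some questions remain. First, our last term exceeds $\epsilon$ by a factor $\log^a(1/\epsilon)$. Second, for the regression models we need $n\ge(\ell L)^3$, which is mild for $\ell=1$ but excludes the largest running times. Third, our results are theoretical and each iteration solves a semidefinite program. It would be useful to know whether the fast certificates of \cite{IP} can give the same rate.

\appendix
\section{Auxiliary Lemmas}

We write $P_n$ for the average over $n$ clean i.i.d.\ samples, and $\chi_1,\dots,\chi_n$ for independent uniform signs. The first three lemmas are quoted.

\begin{lemma}[Bernstein's inequality; Chapter 2 of \cite{BLM}]\label{lem:bern}
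If $\|X\|_{L_p}\le p$ for all $p\ge1$, then $|P_nX-\E X|\le C(\sqrt{t/n}+t/n)$ with probability at least $1-2e^{-t}$.
\end{lemma}

\begin{lemma}[Corollary 2 of \cite{Lat}]\label{lem:latala}
If $W_1,\dots,W_n$ are i.i.d.\ and symmetric and $2\le p\le n$, then
\[
\Big\|\sum_iW_i\Big\|_{L_p}\le C\max_{2\le q\le p}\frac pq\Big(\frac np\Big)^{1/q}\|W_1\|_{L_q}.
\]
\end{lemma}

\begin{lemma}[Symmetrization, contraction and Bousquet's inequality; Chapters 11 and 12 of \cite{BLM}]\label{lem:tal}
Let $\mathcal F$ be a separable class of nonnegative functions with $\E f^2\le b^2$. Let $\mathfrak R=\E\sup_{f}|\frac1n\sum_i\chi_if(X_i)|$. For any $B,t>0$, with probability at least $1-e^{-t}$,
\[
\sup_{f\in\mathcal F}\big|(P_n-\E)\min(f,B)\big|\le C\big(\mathfrak R+b\sqrt{t/n}+Bt/n\big).
\]
\end{lemma}

The next bound is a standard property of hard thresholding.

\begin{lemma}\label{lem:ht}
If $s\ge s^*$, then $\|H_s(x)-\beta^*\|_2\le(1+\sqrt{s^*/s})\|x-\beta^*\|_{2,2s}$ for all $x$.
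\end{lemma}
\begin{proof}
Let $\hat S$ be the $s$ retained indices, let $S^*$ be a set of size $s^*$ containing the support of $\beta^*$, and let $S=\hat S\cup S^*$. Put $I=S^*\setminus\hat S$ and $J=\hat S\setminus S^*$. Then $H_s(x)-\beta^*=(x-\beta^*)_S-x_I$. If $I$ is nonempty, then $|I|/|J|=|I|/(s-s^*+|I|)\le s^*/s$. No entry of $x_I$ is larger in magnitude than an entry of $x_J$, and $\beta^*_J=0$. Hence $\|x_I\|_2\le\sqrt{s^*/s}\,\|(x-\beta^*)_S\|_2$. Finally, $|S|\le2s$.
\end{proof}

\begin{lemma}\label{lem:couple}
Assume (A2). Suppose that for each unit vector $v$, the variables $U=\ip v{g(\beta;Y)}$ with $Y\sim h_{\beta^*}$ and $U'=\ip v{g(\beta;Y')}$ with $Y'\sim h_\beta$ can be coupled so that $\|U-U'\|_{L_2}\le K\|\Delta\|_2$. Then (\ref{eq:fisher}) satisfies (A3) with $\omega=0$.
\end{lemma}
\begin{proof}
We have $|v^\top(\Gamma(\beta)-\Sigma(\beta))v|\le\|U-U'\|_{L_2}(2\|U\|_{L_2}+\|U-U'\|_{L_2})$, and (A2) gives $\|U\|_{L_2}\le2K(\sigma+\|\Delta\|_2)$.
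\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We first analyze one reweighting step, with a failure probability small enough for a union bound over all possible iterates.

\begin{proposition}\label{prop}
Let $g_1,\dots,g_n$ be i.i.d.\ vectors with mean $G$ and second moment matrix $\Sigma$. Assume that $\|\ip v{g_1}\|_{L_p}\le\xi p^a$ for all unit $v$ and all $p\ge1$, where $a\in[\frac12,1]$. Let $L\ge\log(nd)$, $1\le\ell\le s$, $n\ge(\ell L)^{4a-1}$ and $\alpha=\epsilon+C_0sL/n\le\frac14$. Put $\lambda=s\sqrt{L/(\ell n)}$. With probability at least $1-e^{-7sL}$, the following hold for every $\epsilon$-corruption $(\tilde g_i)$, with corrupted set $O$, and every symmetric $\Gamma$.
\begin{itemize}
\item[(a)] $\min_{w\in\mathcal W_\alpha}\Phi(w;\Gamma)\le\|\Gamma-\Sigma\|_\op+C\xi^2\lambda$.
\item[(b)] For every $w\in\mathcal W_\alpha$ and every $2s$-sparse unit vector $v$,
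\[
\frac1n\sum_{i\notin O}w_i\ip v{g_i}^2\ge v^\top\Sigma v-C\xi^2\big(\lambda+\alpha\log^{2a}(1/\alpha)\big).
\]
\item[(c)] If $w\in\mathcal W_\alpha$ minimizes $\Phi(\cdot;\Gamma)$ to within $\delta$, then
\[
\Big\|\frac1n\sum_iw_i\tilde g_i-G\Big\|_{2,2s}\le C\xi\mathcal E(s)+\sqrt{\epsilon(2\|\Gamma-\Sigma\|_\op+\delta)}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
By scaling, take $\xi=1$. Put $h=sL/n$, so that $h\le\lambda^2$. For $M\in\mathcal X$, let $f_M(g)=g^\top Mg\ge0$. Diagonalizing $M$ and using Minkowski's inequality gives
\begin{equation}\label{eq:fm}
\|f_M\|_{L_q}\le(2q)^{2a}\quad(q\ge1),\qquad\text{and in particular}\quad\E f_M^2\le256.
\end{equation}

\emph{Step 1: the Rademacher average.} Let $\mathcal V$ be a union of $\frac14$-nets of the unit spheres on all supports of size $\ell$, with $|\mathcal V|\le(9d)^\ell$. For any matrix $A$,
\[
\sup_{M\in\mathcal X}|\ip MA|\le2\lceil2s/\ell\rceil\max_{u,v\in\mathcal V}|u^\top Av|.
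\]
Fix $u,v\in\mathcal V$ and let $W_i=\chi_i\ip u{g_i}\ip v{g_i}$, so that $\|W_i\|_{L_q}\le4q^{2a}$. Apply Lemma~\ref{lem:latala} with $p=\ell L\in[2,n]$. The logarithm of $q^{2a-1}(n/p)^{1/q}$ is convex in $\log q$, so this expression is largest at $q=2$ or $q=p$. At $q=2$ it is at most $2\sqrt{n/p}$. At $q=p$ it is at most $ep^{2a-1}\le e\sqrt{n/p}$, because $p\ge\log n$ and $n\ge p^{4a-1}$. Thus $\|\frac1n\sum_iW_i\|_{L_p}\le C\sqrt{p/n}$. Passing to the expected maximum over pairs costs a factor $|\mathcal V|^{2/p}\le C$. Therefore
\[
\E\sup_{M\in\mathcal X}\Big|\frac1n\sum_i\chi_if_M(g_i)\Big|\le C\frac s\ell\sqrt{\frac{\ell L}{n}}=C\lambda.
\]
By Lemma~\ref{lem:tal} and (\ref{eq:fm}), for each fixed $B>0$, with probability at least $1-e^{-8sL}$,
\begin{equation}\label{eq:ZB}
Z_B:=\sup_{M\in\mathcal X}\big|(P_n-\E)\min(f_M,B)\big|\le C_1(\lambda+Bh),
\end{equation}
where $C_1$ is absolute. We define $C_0=64+5C_1$. Set
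\[
B_1=\lambda/h,\qquad p_0=\log(1/\alpha)\ge1,\qquad B_2=e(2p_0)^{2a},
\]
and assume from now on that (\ref{eq:ZB}) holds for $B=B_1,2B_1,B_2$.

\emph{Step 2: proof of (a).} Fix $M\in\mathcal X$. For $f\ge0$,
\[
B_1\mathbf 1\{f>2B_1\}\le\min(f,2B_1)-\min(f,B_1)\le\frac{f^2}{4B_1}.
\]
Consequently,
\[
B_1P_n\mathbf 1\{f_M>2B_1\}\le64/B_1+Z_{B_1}+Z_{2B_1}\le(64+5C_1)\lambda,
\]
where we used $1/B_1=h/\lambda\le\lambda$. So at most $C_0hn$ clean points have $f_M>2B_1$. The weights $w_i=\mathbf 1\{i\notin O,\ f_M(g_i)\le2B_1\}$ therefore lie in $\mathcal W_\alpha$, and
\[
\frac1n\sum_iw_if_M(\tilde g_i)\le P_n\min(f_M,2B_1)\le\ip M\Sigma+3C_1\lambda\le\ip M\Gamma+\|\Gamma-\Sigma\|_\op+3C_1\lambda.
\]
These weights depend on $M$. However, the expression maximized in $\Phi$ is affine in each of $w$ and $M$, and both sets are compact and convex. The minimax theorem gives (a).

\emph{Step 3: proof of (b).} Put $\bar w_i=w_i\mathbf 1\{i\notin O\}$, so that $\sum_i(1-\bar w_i)\le2\alpha n$. Let $M=vv^\top\in\mathcal X$. By (\ref{eq:fm}),
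\[
\E(f_M-B_2)_+\le B_2\,\E(f_M/B_2)^{p_0}\le B_2e^{-p_0}=\alpha B_2.
\]
Hence
\[
\frac1n\sum_i\bar w_if_M(g_i)\ge P_n\min(f_M,B_2)-2\alpha B_2\ge v^\top\Sigma v-3\alpha B_2-Z_{B_2}.
\]
Since $h\le\alpha$, (b) follows from (\ref{eq:ZB}).

\emph{Step 4: the clean part of the mean.} Let $\mathcal V'$ be a union of $\frac12$-nets of the unit spheres on all supports of size $2s$, with $|\mathcal V'|\le(5d)^{2s}\le e^{4sL}$. Then $\|x\|_{2,2s}\le2\max_{v\in\mathcal V'}|\ip vx|$. For $v\in\mathcal V'$, put $X_i=\ip v{g_i}$ and $b=ep_0^a$. As in Step 3, $\E(|X|-b)_+\le\alpha b$. Apply Lemma~\ref{lem:bern} to $X$ and to $(|X|-b)_+$ with $t=13sL$. With probability at least $1-e^{-8sL}$, for all $v\in\mathcal V'$,
\[
|P_nX-\E X|\le C\sqrt h,\qquad P_n(|X|-b)_+\le\alpha b+C\sqrt h.
\]
Also $\frac1n\sum_i(1-\bar w_i)|X_i|\le2\alpha b+P_n(|X|-b)_+$. So, for all $w$ and $O$,
\begin{equation}\label{eq:clean}
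\Big\|\frac1n\sum_i\bar w_ig_i-G\Big\|_{2,2s}\le C\big(\sqrt h+\alpha p_0^a\big).
\end{equation}
The four events used so far all hold with probability at least $1-4e^{-8sL}\ge1-e^{-7sL}$.

\emph{Step 5: proof of (c).} Let $v$ be a $2s$-sparse unit vector. Since $vv^\top\in\mathcal X$, part (a) gives
\[
\frac1n\sum_iw_i\ip v{\tilde g_i}^2\le v^\top\Sigma v+2\|\Gamma-\Sigma\|_\op+C\lambda+\delta.
\]
Subtracting (b),
\[
\frac1n\sum_{i\in O}w_i\ip v{\tilde g_i}^2\le2\|\Gamma-\Sigma\|_\op+\delta+C(\lambda+\alpha p_0^{2a}).
\]
The outliers have total weight $\frac1n\sum_{i\in O}w_i\le\epsilon$. By the Cauchy--Schwarz inequality and $\epsilon\le\alpha$,
\[
\Big|\frac1n\sum_{i\in O}w_i\ip v{\tilde g_i}\Big|\le\sqrt{\epsilon(2\|\Gamma-\Sigma\|_\op+\delta)}+C\big(\sqrt{\epsilon\lambda}+\alpha p_0^a\big).
\]
Add this to (\ref{eq:clean}). The quantity $\sqrt{\epsilon\lambda}$ is the middle term of $\mathcal E(s)$, and
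\[
\alpha p_0^a\le\epsilon\log^a\frac1\epsilon+C_0h\log^a\frac1{C_0h}\le\epsilon\log^a\frac1\epsilon+C\sqrt h.
\]
This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal G$ be the set of $s$-sparse vectors within distance $R$ of $\beta^*$ whose entries are multiples of $\sigma/\sqrt n$. It is deterministic, and
\[
|\mathcal G|\le d^s(2R\sqrt n/\sigma+1)^s\le e^{4sL}.
\]
For large $C_*$, (\ref{eq:cond}) implies $\alpha\le\frac14$. For each $\beta\in\mathcal G$, apply Proposition~\ref{prop} to $g_i=g(\beta;y_i)$ with $\xi=K(\sigma+\|\beta-\beta^*\|_2)$. With probability at least $1-e^{-3sL}\ge1-d^{-3s}$, its conclusions hold at all these points. The rest of the argument is deterministic.

Write $D_t=\|\beta^t-\beta^*\|_2$. Rounding preserves $s$-sparsity and moves an $s$-sparse vector by at most $\sigma\sqrt{s/n}$. Since $\sqrt{s^*/s}\le(1-\rho)/4$, Lemma~\ref{lem:ht} and (\ref{eq:cond}) give $D_0\le\frac58R+\sigma\sqrt{s/n}\le R$.

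Suppose that $D_t\le R$, so that $\beta^t\in\mathcal G$. Let $E_t=\|\beta^{t+0.5}-\beta^t-G(\beta^t)\|_{2,2s}$. We use Proposition~\ref{prop}(c) with $\delta=\sigma^2/\sqrt n\le\sigma^2\lambda$, condition (A3), and the bound $(\sigma+D_t)(\omega\sigma+D_t)\le\omega\sigma^2+2\sigma D_t+D_t^2$. They give
\[
E_t\le CK(\sigma+D_t)\mathcal E(s)+K\sqrt{10\epsilon}\,\big(\sigma\sqrt\omega+\sqrt{2\sigma D_t}+D_t\big).
\]
By (\ref{eq:cond}), both $\bar K\mathcal E(s)$ and $\bar K^2\epsilon$ are at most $1/C_*$. Hence $CK\mathcal E(s)+K\sqrt{10\epsilon}\le(1-\rho)/10$ for large $C_*$. By the AM--GM inequality,
\[
K\sqrt{20\epsilon\sigma D_t}\le\frac{1-\rho}{10}D_t+50K\bar K\epsilon\sigma.
\]
So $E_t\le\frac{1-\rho}{5}D_t+CK\sigma\bar{\mathcal E}$. Lemma~\ref{lem:ht} and (A1) now yield
\[
D_{t+1}\le\Big(1+\frac{1-\rho}{4}\Big)(\rho D_t+E_t)+\sigma\sqrt{\frac sn}\le\frac{1+\rho}{2}D_t+C_2K\sigma\bar{\mathcal E},
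\]
where $C_2$ is absolute and does not depend on $C_*$. Take $C_*\ge2C_2$. By (\ref{eq:cond}) the last term is at most $\frac{1-\rho}{2}R$, so $D_{t+1}\le R$. By induction the recursion holds for all $t$, and summing it gives (\ref{eq:main}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:init}}

Let $b=\|\beta^*\|_2^2$, $v=\beta^*/\sqrt b$ and $H^*=bvv^\top$. The clean vectors, $Y$ or $YX$, have second moment matrix $\mathcal A(H^*)$. They satisfy the moment hypothesis of Proposition~\ref{prop} with $\xi=C\sqrt b$. Our assumptions make $\lambda$ and $\alpha$ smaller than any prescribed constant. We may therefore take the terms involving $\xi^2$ in parts (a) and (b) to be at most $\delta_0b$.

By (a), $H^*$ is feasible, so $\tr\hat H\le(1+\delta_0)b$. By (b) and the feasibility of $\hat H$,
\[
v^\top\mathcal A(\hat H)v\ge v^\top\mathcal A(H^*)v-\delta_0b-\delta_0\tr\hat H\ge v^\top\mathcal A(H^*)v-3\delta_0b.
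\]
For either choice of $\mathcal A$, this and the bound on the trace give $v^\top\hat Hv\ge(1-3\delta_0)b$. Hence
\[
\|\hat H-H^*\|_F^2\le(\tr\hat H)^2+b^2-2b\,v^\top\hat Hv\le9\delta_0b^2.
\]
Since $H^*$ has rank one, $\|\hat\beta\hat\beta^\top-H^*\|_F\le2\|\hat H-H^*\|_F\le6\sqrt{\delta_0}\,b$.

For any vectors $x$ and $y$, we have $\|xx^\top-yy^\top\|_F^2\ge\frac12\|x-y\|_2^2\|x+y\|_2^2$. Choose the sign of $\hat\beta$ so that $\ip{\hat\beta}{\beta^*}\ge0$. Then $\|\hat\beta+\beta^*\|_2\ge\sqrt b$, and so $\|\hat\beta-\beta^*\|_2\le6\sqrt{2\delta_0b}\le\sqrt b/64$. \qed

\subsection{Proof of Lemma \ref{lem:gmm2}}

For $t\in[0,1]$, let $Y_t=\beta-t\Delta+V$. Since $g(\beta;y)$ is even in $y$, we may use $Y_1$ in place of $Y\sim h_{\beta^*}$, and $Y_0$ in place of $Y'\sim h_\beta$. Put
\[
\varrho=\|\beta\|_2/\sigma,\qquad N=\frac{\ip\beta V}{\sigma\|\beta\|_2}\sim\mathcal N(0,1),\qquad U_t=\ip\beta{Y_t}/\sigma^2.
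\]
From $\|\Delta\|_2\le\|\beta^*\|_2/4$ we get $\|\Delta\|_2\le\|\beta\|_2/3$, so $U_t\ge\frac23\varrho^2+\varrho N$. If $N\ge-\varrho/3$, then $1-\tanh U_t\le2e^{-2\varrho^2/3}$. Otherwise $\varrho\le3|N|$. In both cases,
\begin{equation}\label{eq:tanh}
\varrho^j(1-\tanh U_t)\le C(1+|N|^j),\qquad j=1,2.
\end{equation}
Now $g(\beta;Y_1)=(\tanh U_1-1)\beta+\tanh(U_1)(V-\Delta)$. For a unit vector $v$, this gives
\[
|\ip v{g(\beta;Y_1)}|\le C\sigma(1+|N|)+|\ip vV|+\|\Delta\|_2,
\]
which proves (A2) with $a=\frac12$. Next,
\[
\frac{d}{dt}\ip v{g(\beta;Y_t)}=-\tanh(U_t)\ip v\Delta-\sech^2(U_t)\frac{\ip\beta\Delta\ip v{Y_t}}{\sigma^2}.
\]
Since $\sech^2\le2(1-\tanh)$, the absolute value of this derivative is at most
\[
\|\Delta\|_2\Big(1+2(1-\tanh U_t)\,\varrho\,\big(\tfrac43\varrho+|\ip vV|/\sigma\big)\Big).
\]
By (\ref{eq:tanh}), its $L_2$ norm is at most $C\|\Delta\|_2$. Integrate over $t$ and apply Lemma~\ref{lem:couple}. \qed

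\subsection{Proof of Lemma \ref{lem:mrm2}}

Write $g=\varphi(y,\ip\beta x)x$, where $\varphi(y,u)=y\tanh(yu/\sigma^2)-u$. With $m=\min(|y|,|u|)$,
\[
|\varphi(y,u)|=\big||y|\tanh(|yu|/\sigma^2)-|u|\big|\le\big||y|-|u|\big|+m\big(1-\tanh(m^2/\sigma^2)\big)\le|y-u|+\sigma.
\]
The last step uses $2me^{-2m^2/\sigma^2}\le\sigma$. Since $\varphi$ is even in $y$, we may take $Y=\ip{\beta^*}X+V$ and $Y'=\ip\beta X+V$. Then
\[
|\ip v{g(\beta;X,Y)}|\le\big(\sigma+|V|+|\ip\Delta X|\big)|\ip vX|,
\]
and the Cauchy--Schwarz inequality gives (A2) with $a=1$. Moreover, $|\partial_y\varphi|\le\sup_t|\tanh t+t\sech^2t|\le2$. Replacing $Y$ by $Y'$ therefore changes $\ip vg$ by at most $2|\ip\Delta X\ip vX|$, whose $L_2$ norm is at most $C\|\Delta\|_2$. Apply Lemma~\ref{lem:couple}. \qed

\subsection{Proofs of Lemmas \ref{lem:rmc1} and \ref{lem:rmc2}}

Given $z$, the residual $\nu\zeta=V+\ip{\beta_m-\Delta}{X}$ is a centered Gaussian, and
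\begin{equation}\label{eq:res}
\E[\nu\zeta x_o\mid z]=-z\odot\Delta,\qquad \E[\nu^2\zeta^2\mid z]=\nu^2-2\ip{\beta_m}\Delta+\|\Delta\|_2^2.
\end{equation}
It follows that
\[
G(\beta)=-J\Delta+\|\Delta\|_2^2\,\E\frac{\sigma^2\beta_m}{\nu^4},\qquad
J=\E\Big[\frac{\sigma^2}{\nu^2}\operatorname{diag}(z)+\frac{2\sigma^2}{\nu^4}\beta_m\beta_m^\top\Big].
\]
Let $\|\Delta\|_2\le\kappa\sigma$. Then $\|\beta\|_2\le2r\sigma$ and $\sigma^2\le\nu^2\le5r^2\sigma^2$, so $J\succeq2\kappa I$. The two matrices inside the expectation act on disjoint sets of coordinates, and each has norm at most $1$. So $J\preceq I$. Finally, $\sigma^2\|\beta_m\|_2/\nu^4\le1/\sigma$. Thus
\[
\|\Delta+G(\beta)\|_2\le(1-2\kappa)\|\Delta\|_2+\|\Delta\|_2^2/\sigma\le(1-\kappa)\|\Delta\|_2,
\]
which is (A1).

By (\ref{eq:res}), the conditional variance of $\zeta$ is at most $(1+\|\Delta\|_2/\nu)^2\le4$. Also $|\ip vg|\le\sigma(|\zeta||\ip v{x_o}|+\zeta^2+1)$. This gives (A2). For (A3), take $Y'=Y+\ip\Delta X$, which replaces $\zeta$ by $\zeta'=\zeta+\ip\Delta X/\nu$. The change in $\ip vg$ is at most
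\[
|\ip\Delta X|\big(|\ip v{x_o}|+|\zeta|+|\zeta'|\big),
\]
whose $L_2$ norm is at most $C\|\Delta\|_2$. Lemma~\ref{lem:couple} completes the proof of Lemma~\ref{lem:rmc1}.

For Lemma~\ref{lem:rmc2}, (\ref{eq:res}) gives $\E g_0=-\Delta$ for every $\beta$, so $\rho=0$. Given $z$, the residual has variance $\sigma^2+\|\beta^*_m\|_2^2+\|z\odot\Delta\|_2^2\le2r^2\sigma^2+\|\Delta\|_2^2$. This gives (A2), and (A2) implies (A3) with $\Gamma=0$ and $\omega=1$. \qed

\subsection{Proofs of Theorems \ref{thm:gmm}--\ref{thm:rmc}}

In each case $s=O(s^*)$, and suitable constants in (\ref{eq:size}) make $\mathcal E(s)$ and $\epsilon$ as small as we wish. The quantities $\bar K$ and $\sigma/R$ are bounded, so (\ref{eq:cond}) holds. When $\omega=0$, we also have $\bar{\mathcal E}=O(\mathcal E(s^*))$.

Theorems~\ref{thm:gmm} and~\ref{thm:mrm} now follow from Theorem~\ref{thm:main} and Lemmas~\ref{lem:gmm1}--\ref{lem:mrm2}. For their last assertions, note that $\beta^*$ and $-\beta^*$ define the same distribution. Apply Theorem~\ref{thm:main} to both, and intersect with the event of Lemma~\ref{lem:init}. The sample can be reused because Theorem~\ref{thm:main} is uniform in the initial point.

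For Theorem~\ref{thm:rmc}, Lemma~\ref{lem:rmc2} and Theorem~\ref{thm:main} show that the first run ends within distance
\[
\kappa\sigma/4+O\big(\sigma(\mathcal E(s)+\sqrt\epsilon)\big)\le\kappa\sigma/2
\]
of $\beta^*$. Lemma~\ref{lem:rmc1} and Theorem~\ref{thm:main} then apply to the second run. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Part (a).} We use the Hermite calculation of \cite{KWB}. Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and $\mathsf h_J$ their products for a multi-index $J$. For one sample from (\ref{eq:planted}), put $c_j(u)=\E[\mathsf h_j(\ip vx)\mid u,v]$. Given $u$ and $v$, the component of $x$ orthogonal to $v$ is standard Gaussian and independent of $\ip vx$. Comparing coefficients in $\E[e^{\ip yx-\|y\|_2^2/2}\mid u,v]$ gives
\[
\E[\mathsf h_J(x)\mid u,v]=c_{|J|}(u)\sqrt{|J|!/J!}\;v^J.
\]
Let $\phi(t)=\sum_{j\ge0}\E[c_j(u)^2]t^j$, and let $F(t)$ be the sum of the terms of degree at most $D=\frac1{16}\ell\log d$ in the power series of $\phi(t)^{2n}$. Expand $f$ in the Hermite basis, with coefficients depending on the $u_i$. The $u_i$ are independent of $v$ and have the same law under $\mathbb P$ and $\mathbb Q$. The Cauchy--Schwarz inequality and the multinomial theorem therefore give
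\begin{equation}\label{eq:adv}
|\E_{\mathbb P}f-\E_{\mathbb Q}f|^2\le\big(\E F(\ip v{v'})-1\big)\operatorname{Var}_{\mathbb Q}f,
\end{equation}
where $v'$ is an independent copy of $v$.

We have $c_0=1$, and $c_1=0$ because (\ref{eq:planted}) has mean zero. The mean of $\mathsf h_j$ is $\mu^j/\sqrt{j!}$ under $\mathcal N(\mu,1)$, and is $\theta^j\mathsf h_j(u)$ under $\mathcal N(\theta u,1-\theta^2)$. Since $\E u^{2j}\le2^jj!$, in both problems
\[
\|c_j\|_{L_2}\le\theta^j+\frac\epsilon2\Big(\frac{2\sqrt2\,\theta}{\epsilon}\Big)^j\le\epsilon\Big(\frac{2\sqrt2\,\theta}{\epsilon}\Big)^j\qquad(j\ge2).
\]
Write $\ip v{v'}=m/k$, where $m$ is the size of the intersection of the supports. If $m\le\ell$, the hypotheses give $8\theta^2m/(k\epsilon^2)\le\sqrt{\ell\log d/n}/(8\epsilon)\le\frac18$. Summing a geometric series,
\[
\phi(m/k)\le1+\frac{128\,\theta^4m^2}{k^2\epsilon^2},\qquad
F(m/k)\le\phi(m/k)^{2n}\le\exp\Big(\frac{m^2\log d}{16\ell}\Big)\le d^{m/16}.
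\]
If $m>\ell$, then, since $F$ has nonnegative coefficients,
\[
F(m/k)\le(m/\ell)^DF(\ell/k)\le e^{Dm/\ell}d^{\ell/16}\le d^{m/8}.
\]
The intersection has size $m$ with probability at most $\binom km(k/d)^m\le d^{-m/3}$. Hence
\[
\E F(\ip v{v'})-1\le\sum_{m\ge1}d^{-5m/24}\le Cd^{-1/5},
\]
and (a) follows from (\ref{eq:adv}).

\medskip\emph{Part (b).} For each of the first $n$ pairs, draw $x_0\sim\mathcal N(0,1)$ and a uniform sign $Z$. Produce one sample of the model as follows.
\begin{itemize}
\item Gaussian mixture: output $Z\cdot(A+x_0,x)$.
\item Mixture of regressions: output the covariate $(x_0,x)$ and the response $Z(Ax_0+\sqrt{1+\tau^2}\,u)$.
\item Missing covariates: do the same with $A=0$ and $Z=1$, and hide each covariate independently with probability $p_m$.
\end{itemize}
For the mixtures, take $A=\max\{r_0,64\tau\}$ and supply the initial point $(A,0)$.

In the regression problem, under the first component of (\ref{eq:planted}), the pair $(x,\sqrt{1+\tau^2}\,u)$ has the law of $(X,\tau\ip vX+V)$, as one sees by comparing covariances. So in all three cases, under $\mathbb P$, each output follows the model with $\beta^*=(A,\tau v)$ except with probability $\epsilon/2$. Since $\epsilon n\ge\sqrt{n\log d}\to\infty$, the outputs form an $\epsilon$-corruption of a clean sample with probability $1-o(1)$. Let $\hat b$ consist of the last $d$ coordinates of the estimate. Under $\mathbb P$, $\|\hat b-\tau v\|_2<\tau/2$ with probability $1-o(1)$.

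In the location problem, the outputs under $\mathbb Q$ follow the model with $\beta^*=(A,0)$. In the regression problem with $\tau^2\le\epsilon$, each of them does so except with probability $\epsilon/2$. This is because the density of $\mathcal N(0,1+\tau^2)$ is at least $(1+\tau^2)^{-1/2}\ge1-\epsilon/2$ times that of $\mathcal N(0,1)$. In these cases, comparing $\|\hat b\|_2$ with $\tau/2$ is a successful test.

The remaining case is the regression problem with $\tau^2>\epsilon$, where $\theta^2\ge\epsilon/2$. Condition on $v$ and $\hat b$, and average $\operatorname{sgn}(u\ip{\hat b}{x})$ over the other $n$ pairs. Under $\mathbb Q$ its mean is zero. Under $\mathbb P$, on the event above, $\ip{\hat b}v\ge\|\hat b\|_2/2>0$. So in the first component of (\ref{eq:planted}), $u$ and $\ip{\hat b}x$ are centered and jointly Gaussian with correlation at least $\theta/2$. The mean is therefore at least
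\[
\Big(1-\frac\epsilon2\Big)\frac2\pi\arcsin\frac\theta2-\frac\epsilon2\ge\frac{\sqrt\epsilon}{10},
\]
using $\epsilon\le\frac1{25}$. By Hoeffding's inequality, comparing the average with $\sqrt\epsilon/20$ errs with probability at most $e^{-c\epsilon n}=o(1)$. \qed

\end{document}
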